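\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\Sn}{\mathcal{S}^{n-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The sample complexity of halfspaces,\\ to within twice the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to an additive error of less than $2n$, how many examples a
deterministic algorithm needs to learn a homogeneous halfspace in $\R^n$ under
an arbitrary distribution. The result holds for every accuracy and confidence.
For the expected error it extends to all randomized algorithms and gives the
sharp minimax constant. The geodesic median of the consistent hypotheses,
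which is optimal for the uniform distribution, misses this constant by a
factor of at least $3/2$.
\end{abstract}

\section{Introduction}

Let $n\geq 2$, $d=n-1$ and $0<\epsilon,\delta<1$. Write $M(\epsilon,\delta)$
for the least number of examples from which some deterministic algorithm
learns every homogeneous halfspace, under every distribution on the unit
sphere $\Sn$, to error $\epsilon$ with probability at least $1-\delta$. The
algorithm may return any classifier and use any amount of time. Write
$N_d(\epsilon,\delta)$ for the least $N$ such that
\[
B_d(N,\epsilon):=\sum_{i=0}^{d-1}\binom{N}{i}\epsilon^i(1-\epsilon)^{N-i}\leq\delta .
\]
This is the number of tosses of a coin with bias $\epsilon$ needed to see $d$
heads with probability $1-\delta$. We prove that
\begin{equation}
N_d(\epsilon,\delta)-2d+1\;\leq\;M(\epsilon,\delta)\;\leq\;N_d(\epsilon,\delta)+1 .
\label{main}
\end{equation}
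We also prove that the minimax expected error from $m$ examples, over all
randomized algorithms, lies between $d/(m+2d)$ and $d/m$.

Maurer \cite{Maurer} identified the best algorithm for halfspace learning when
data and target are uniformly distributed. In that model the optimal error is
about $0.442\,n/m$, if first $n$ and then $m/n$ tend to infinity
\cite{OH,Barbier,Aubin}. For arbitrary distributions, as far as we know,
optimality had been established only up to constant factors. The order
$(n+\ln(1/\delta))/\epsilon$ is necessary \cite{EHKV} and sufficient
\cite{Hanneke}, and the support vector machine attains it \cite{BHMZ}. For the
expected error the upper bound $n/(m+1)$ goes back to \cite{VC}, and the lower
bounds in \cite{HLW} are asymptotically about half as large. This factor of
two was removed in \cite{LLS} for specially constructed classes of given
VC dimension, which leaves the question open for halfspaces.

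The upper bound in (\ref{main}) is an application of a theorem of Campi and
Garatti \cite{CG} on random convex programs. They also showed that their bound
is exact for their own algorithm. Our main contribution is the lower bound,
which concerns all algorithms. It combines products of threshold classes, used
in \cite{HLW,Schuurmans}, with the Ramsey reduction to order-invariant
algorithms \cite{MSM}, which was applied to privacy and to PAC-Bayes bounds
for thresholds in \cite{ALMM,LM}. We add a prior on distributions and targets
under which every deterministic algorithm must make an error with an explicit
beta law.

\section{Minimax halfspace learning}

We let an adversary make the choices which in \cite{Maurer} are uniform.

\begin{enumerate}
\item The learner fixes a \emph{rule} $f$, which assigns to each labeled sample
$(\mathbf{x},\mathbf{y})\in(\Sn)^m\times\{-1,1\}^m$ a classifier
$h:\Sn\to\{-1,1\}$. A \emph{randomized} rule may also use an independent random
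seed. We assume that $h(x)$ is jointly measurable in the seed, the sample and
$x$.

\item The adversary chooses a \emph{task}, consisting of a unit vector $u$ and
a probability measure $\mu$ on $\Sn$ with $\mu(u^\perp)=0$.

\item The rule is applied to $m$ independent points $x_i\sim\mu$ with labels
$y_i=\sign\ip{u}{x_i}$.

\item The learner loses $\err=\mu\{x:h(x)\neq\sign\ip{u}{x}\}$.
\end{enumerate}

We put $\sign(0)=1$, and call a rule \emph{proper} if its output is always of
the form $\sign\ip{w}{\cdot}$. With $z_i=y_ix_i$, the closure of the set of
consistent hypotheses is
\[
C=\{w\in\Sn:\ip{w}{z_i}\geq0\text{ for all }i\}.
\]
The rule $f^\ast$ of \cite{Maurer} returns the unique minimizer of
$w\mapsto\int_C\rho(w,y)\,d\sigma(y)$, where $\rho$ is the geodesic distance
and $\sigma$ the uniform measure. This minimizer lies in $C$
\cite[Theorem 3]{Maurer}.

The rule which attains the upper bound in (\ref{main}) solves a simpler problem
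on the sphere: it returns \emph{the point of $C$ nearest to $z_1$}. We denote it
by $f^\circ$. Since $\mu$ may charge the boundary of the resulting halfspace, we
have to say how ties are broken. For small $\eta\geq0$ let
\[
w(\eta)=\arg\min\{\|w\|:\ip{w}{z_1}=1,\ \ip{w}{z_i}\geq\eta\text{ for }2\leq i\leq m\}.
\]
The constraints are satisfied by $u/\ip{u}{z_1}$ if $\eta$ is small. The
minimizer obeys the Karush--Kuhn--Tucker conditions for some linearly
independent set of active constraints. For each such set these conditions have
a solution which is affine in $\eta$ and valid on a closed interval. There are
finitely many sets, so $w(\eta)=w_0+\eta w_1$ for all sufficiently small
$\eta\geq0$. Here $w_0/\|w_0\|$ is the point of $C$ nearest to $z_1$. The rule
$f^\circ$ returns
\[
h(x)=\lim_{\eta\downarrow0}\sign\ip{w(\eta)}{x},
\]
and is defined arbitrarily on samples which are not strictly separable. If
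$\mu$ has a density, then $h=\sign\ip{w_0}{\cdot}$ almost everywhere.

Inequality (\ref{main}) follows from parts (i) and (ii) of
Theorem~\ref{thm} below. We record some consequences. If $\delta\leq1/2$, then
Markov's inequality gives $\epsilon N_d\geq d/2$, so that
\[
M(\epsilon,\delta)=(1+O(\epsilon))\,N_d(\epsilon,\delta)
\]
uniformly in $n$ and $\delta$. For fixed $n$ and $\delta$, the product
$\epsilon M(\epsilon,\delta)$ converges as $\epsilon\to0$ to the
$(1-\delta)$-quantile of the gamma distribution of shape $d$. The relevant
parameter is thus the dimension of the sphere, which is one less than the
VC dimension. If $n\to\infty$, $\epsilon\to0$, $\delta\leq1/2$ and
$\ln(1/\delta)=o(n)$, then Chernoff's bound gives
$M(\epsilon,\delta)\sim n/\epsilon$. By part (iii) of the theorem this last
statement remains true when all randomized rules are admitted.

The theorem also shows that the support vector machine obeys the optimal bound
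with $d+1$ in place of $d$. In contrast, the worst-case expected error of
$f^\ast$, and of the center of mass of $C$, is asymptotically at least $3/2$
times the minimax value.

\section{Proof of the main result}

\begin{notation}
For $N\geq k$, $B_k(N,\epsilon)$ is the probability that the $k$-th smallest of
$N$ independent uniform points of $(0,1)$ exceeds $\epsilon$. For $N<k$ it
equals $1$. The standard basis of $\R^n$ is $e_1,\dots,e_n$.

A class $H$ of $\pm1$-valued functions \emph{has $d$ independent thresholds} if
there are distinct points $x_{j,t}$, for $1\leq j\leq d$ and $t=1,2,\dots$, with
the following property. For all integers $k_1,\dots,k_d\geq0$ some member of $H$
is positive at $x_{j,t}$ exactly when $t>k_j$. The sequence $(x_{j,t})_t$ is
called the $j$-th \emph{chain}. Rules and errors for $H$ are defined as above,
a task being a distribution together with a target in $H$.
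\end{notation}

The first lemma is the form of the theorem of \cite{CG} which we need. We
include a proof. The use of random ranks in it is taken from \cite{Calafiore}.

\begin{lemma}\label{upper}
Let $(a_i,b_i)$, $i\geq1$, be independent copies of a random element $(a,b)$ of
$\R^k\times\R$. Suppose that almost surely every finite system of the
constraints $\ip{a_i}{v}\geq b_i$ is solvable. Let $v_N$ be the solution of
least norm of the first $N$ constraints, and let $V(v)=\Pr\{\ip{a}{v}<b\}$. Then
\[
\Pr\{V(v_N)>\epsilon\}\leq B_k(N,\epsilon).
\]
\end{lemma}

\begin{proof}
We can assume $N\geq k$. Suppose first that the conditional law of $b$ given $a$
has no atoms. For a finite set $S$ of indices let $v_S$ be the solution of least
norm of the constraints in $S$, and let $A(S)$ be the set of those which hold
with equality at $v_S$. By convexity $v_{A(S)}=v_S$. Almost surely no
constraints with linearly dependent normals hold with equality at a common
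point, so $|A(S)|\leq k$.

Give each constraint an independent rank $r_i$, uniform in $(0,1)$. For
$|S|\geq k$ let $I(S)$ consist of $A(S)$ and the $k-|A(S)|$ highest ranked
members of $S\setminus A(S)$. If $|I|=k$, let $r(I)$ be the least rank in
$I\setminus A(I)$, or $1$ if this set is empty. Say that $i\notin I$
\emph{conflicts} with $I$ if $\ip{a_i}{v_I}\leq b_i$ or $r_i>r(I)$.

For $I\subseteq S$ we have $I(S)=I$ if and only if no member of $S\setminus I$
conflicts with $I$. Indeed, either condition implies $v_S=v_I$ and $A(S)=A(I)$,
and then both say that the members of $I\setminus A(I)$ outrank those of
$S\setminus I$.

Let $W(I)$ be the conditional probability that a new constraint conflicts with
$I$, and put $W=W(\{1,\dots,k\})$. Summing over the possible values of $I(S)$
gives
\[
\binom{l}{k}\,\E(1-W)^{l-k}=1\qquad\text{for every }l\geq k .
\]
These moments determine the law of $W$, and they are those of the density
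$kw^{k-1}$ on $(0,1)$. Since $V(v_N)\leq W(I(\{1,\dots,N\}))$, the same summation
gives
\[
\Pr\{V(v_N)>\epsilon\}\leq\binom Nk\int_\epsilon^1kw^{k-1}(1-w)^{N-k}\,dw=B_k(N,\epsilon).
\]

In general, replace $b$ by $b-\gamma\tau$, where $\gamma>0$ and $\tau$ is
independent and uniform in $(0,1)$. Let $v_N^\gamma$ and $V^\gamma$ refer to
these relaxed constraints. We have $\|v_N^\gamma\|\leq\|v_N\|$, and every limit
point of $v_N^\gamma$ as $\gamma\to0$ satisfies the original constraints. Hence
$v_N^\gamma\to v_N$. Fatou's lemma gives
$V(v_N)\leq\liminf V^\gamma(v_N^\gamma)$. A second application, to the
indicators of the events $\{V^\gamma(v_N^\gamma)>\epsilon\}$, completes the proof.
\end{proof}

The next lemma provides points among which a given rule cannot locate the middle
of a gap between two examples.

\begin{lemma}\label{ramsey}
Let $H$ have $d$ independent thresholds, let $f$ be a randomized rule for
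$m\geq0$ examples, and let $L\geq1$ be an integer. Write $h_S$ for the output of
$f$ on a labeled sample $S$. Then one can select from each chain $L$ points
$x'_{j,1},\dots,x'_{j,L}$, in increasing order, with the following property.

Let $S$ be any labeled sample of $m$ selected points. Let
$J\subseteq\{1,\dots,L\}$ be an interval such that no $x'_{j,k}$ with $k\in J$
occurs in $S$. Then the expectations over the seed
\[
\E\left[h_S(x'_{j,k})\,h_S(x'_{j,l})\right],\qquad k,l\in J,\ k\neq l,
\]
differ from each other by less than $1/L$.
\end{lemma}

\begin{proof}
A \emph{pattern} specifies $m$ labels and, for each of $m$ sample points and two
test points, a chain and a rank in $\{1,\dots,m+2\}$. Ranks may be repeated. A
pattern and a set of $m+2$ positive integers determine a configuration
$(S,x,x')$: the point with chain $j$ and rank $r$ is $x_{j,t}$, where $t$ is the
$r$-th smallest member of the set. Color the set by the list, over all patterns,
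of the integers $\lfloor L\,\E[h_S(x)h_S(x')]\rfloor$.

There are finitely many colors. By Ramsey's theorem there is an infinite set
$\{t_1<t_2<\cdots\}$ all of whose subsets of size $m+2$ have the same color.
Consider two configurations with parameters $t$ in this set which have the same
chains, the same labels and the same order relations between their parameters.
If fewer than $m+2$ distinct parameters occur, pad them with larger members of
the set. The two configurations then arise from the same pattern, so their
expectations differ by less than $1/L$.

Put $x'_{j,k}=x_{j,t_{(j-1)L+k}}$. For $k<l$ in $J$, the order relations in
$(S,x'_{j,k},x'_{j,l})$ do not depend on $k$ and $l$.
\end{proof}

\begin{lemma}\label{lower}
Let $H$ have $d$ independent thresholds, let $f$ be a randomized rule for
$m\geq0$ examples, and let $\lambda>0$. Let $\sup$ refer to the tasks whose
distribution is finitely supported on the chains and has atoms of mass at most
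$\lambda$.

(i) With $E=d/(m+2d)$ we have $\sup\E\err\geq E$, and for $0<\gamma<1$
\[
\sup\Pr\{\err>(1-\gamma)E\}\geq1-\frac{1}{\gamma^2d}.
\]

(ii) If $f$ is deterministic, or if all its outputs are monotone along each
chain, then
\[
\sup\Pr\{\err>\epsilon\}\geq B_d(m+2d-1,\epsilon).
\]
\end{lemma}

\begin{proof}
Take $L\geq1/\lambda$ and the points $x'_{j,k}$ of Lemma~\ref{ramsey}. It suffices
to construct a random task for which the bounds hold on average as $L\to\infty$.

\emph{The random task.} Let $c_1<\dots<c_{2d-1}$ be the order statistics of
$2d-1$ independent uniform points of $(0,1)$, and put $c_0=0$ and $c_{2d}=1$. The
$j$-th \emph{block} is the interval $(c_{2j-2},c_{2j})$. Let $p_j$ be its length
and put $\theta_j=c_{2j-1}$. On this block define $\ell(s)=\sign(s-\theta_j)$.
Divide the block into $L$ cells of equal length, and let $\pi$ map the $k$-th cell
to $x'_{j,k}$.

Let $\mu$ be the image of Lebesgue measure under $\pi$. Its atoms have mass at
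most $1/L$. As the target take a member of $H$ which gives each $x'_{j,k}$ the
value of $\ell$ at the midpoint of the corresponding cell. Composed with $\pi$, the
target differs from $\ell$ on a set of measure at most $1/L$.

Draw $s_1,\dots,s_m$ independently and uniformly from $(0,1)$. Let $h$ be the
output of $f$ on the sample $(\pi(s_i),\ell(s_i))_{i\leq m}$, and put
$\xi=h\circ\pi$. Outside an event of probability at most $m/L$ this sample is
labeled by the target, and then
\begin{equation}
\err\geq|\{s:\xi(s)\neq\ell(s)\}|-1/L .
\label{discretize}
\end{equation}

Let $\mathcal F$ be generated by the endpoints of the blocks, the $s_i$, their
labels and the seed. The function $\xi$ is $\mathcal F$-measurable. Let $a_j$ and
$b_j$ be the left and right neighbors of $\theta_j$ among the sample points and
the endpoints of the blocks. We call $(a_j,b_j)$ the $j$-th \emph{gap}. The gaps
are $\mathcal F$-measurable. Given the blocks, the $\theta_j$ are independent and
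uniform in their blocks, and the labels say precisely that each $\theta_j$ lies
in its gap. So, with
\[
G_j=b_j-a_j,\qquad U_j=(\theta_j-a_j)/G_j,
\]
the $U_j$ are independent and uniform in $(0,1)$ conditionally on $\mathcal F$.

\emph{The error in the gaps.} Let $\kappa_j\in[-1,1]$ be the mean of $\xi$ over the
$j$-th gap, and put $\Delta_j=\int_{a_j}^{\theta_j}(\xi-\kappa_j)\,ds$. The part
of this gap where $\xi\neq\ell$ has measure
\begin{equation}
\int_{a_j}^{\theta_j}\frac{1+\xi}2\,ds+\int_{\theta_j}^{b_j}\frac{1-\xi}2\,ds
=G_j\left(\tfrac12+\kappa_j\left(U_j-\tfrac12\right)\right)+\Delta_j .
\label{gap}
\end{equation}

We show that $\Delta_j$ is small. Condition on everything except the seed. Then
$\Delta_j=\int_{a_j}^{b_j}g\xi\,ds$, where $g=1_{(a_j,\theta_j)}-U_j$ has integral
zero over the gap and $|g|\leq1$. Call a cell \emph{free} if it meets the gap and
contains no sample point. The free cells are consecutive, and at most two other
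cells meet the gap. By Lemma~\ref{ramsey} there is $c\in[-1,1]$ such that
\[
|\E[\xi(s)\xi(s')]-c|\leq1/L
\]
whenever $s$ and $s'$ lie in distinct free cells. The remaining pairs $(s,s')$ in
the square of the gap have measure at most $p_j^2/L+4p_j^2/L$. Therefore
\[
\E\Delta_j^2=\iint g(s)g(s')\left(\E[\xi(s)\xi(s')]-c\right)ds\,ds'\leq\frac{11p_j^2}{L}.
\]
Since $\sum_jp_j=1$, we obtain without conditioning
\begin{equation}
\E\sum_j|\Delta_j|\leq\sqrt{11/L}.
\label{small}
\end{equation}
By (\ref{discretize}), (\ref{gap}) and (\ref{small}) there is a random variable
$R\geq0$, with $\E R\to0$ as $L\to\infty$, such that
\begin{equation}
\err\geq Z-R,\qquad Z=\sum_jG_j\left(\tfrac12+\kappa_j\left(U_j-\tfrac12\right)\right).
\label{Z}
\end{equation}

\emph{The beta law.} We compare $Z$ with $Z_1=\sum_jG_jU_j=\sum_j(\theta_j-a_j)$.
The $m+2d-1$ uniform points which we have drawn cut $(0,1)$ into $m+2d$ spacings.
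These are exchangeable and independent of the order in which the points lie. Now
$Z_1$ is a sum of $d$ distinct spacings, selected by this order alone. So $Z_1$ has
the law of the $d$-th smallest of the points. In particular
\begin{equation}
\Pr\{Z_1>\epsilon\}=B_d(m+2d-1,\epsilon),
\label{beta}
\end{equation}
and
\[
\E Z_1=E,\qquad\operatorname{Var}Z_1=\frac{d(m+d)}{(m+2d)^2(m+2d+1)}\leq\frac{E^2}{d}.
\]

(i) Given $\mathcal F$, the variables $Z$ and $Z_1$ have the same mean, and their
variances are $\sum_j\kappa_j^2G_j^2/12$ and $\sum_jG_j^2/12$. Hence $\E Z=E$ and
$\operatorname{Var}Z\leq E^2/d$. The first assertion follows from (\ref{Z}). For the
second, apply Chebyshev's inequality to $Z$ with some $\gamma'<\gamma$, let
$L\to\infty$, and then let $\gamma'\to\gamma$.

(ii) We claim that
\begin{equation}
\E\sum_jG_j(1-|\kappa_j|)\to0\qquad\text{as }L\to\infty .
\label{constant}
\end{equation}
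Suppose that $f$ is deterministic. By Lemma~\ref{ramsey} the product of the values
of $\xi$ on two distinct free cells of a gap does not depend on the cells. Three
signs cannot be pairwise opposite. So either $\xi$ is constant on the gap outside
two cells, or the gap meets at most four cells. In both cases
$G_j(1-|\kappa_j|)\leq4p_j/L$.

Suppose instead that $\xi$ is monotone on each block. Then $|\Delta_j|$, as a
function of $\theta_j\in(a_j,b_j)$, is a tent of height $G_j(1-\kappa_j^2)/2$. Thus
\[
\E\left[\,|\Delta_j|\mid\mathcal F\right]=G_j(1-\kappa_j^2)/4\geq G_j(1-|\kappa_j|)/4,
\]
and (\ref{constant}) follows from (\ref{small}).

By (\ref{constant}), inequality (\ref{Z}) remains valid, with a different $R$ whose
mean tends to zero, when each $\kappa_j$ is replaced by $\sign\kappa_j$. The $j$-th
term of $Z$ then becomes $G_jU_j$ or $G_j(1-U_j)$, and the choice is
$\mathcal F$-measurable. The new sum therefore has the law of $Z_1$. The assertion
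follows from (\ref{beta}) and the continuity of $B_d$ in $\epsilon$.
\end{proof}

\begin{theorem}\label{thm}
Let $n\geq2$, $d=n-1$ and $0<\epsilon<1$. Let $m\geq1$ in (i) and (iv), and $m\geq0$
in (ii) and (iii). All suprema are over tasks on $\Sn$.

(i) On every task the rule $f^\circ$ satisfies
\[
\Pr\{\err>\epsilon\}\leq B_d(m-1,\epsilon)\qquad\text{and}\qquad\E\err\leq d/m .
\]
The support vector machine, which minimizes $\|w\|$ subject to $\ip{w}{z_i}\geq1$,
satisfies $\Pr\{\err>\epsilon\}\leq B_{d+1}(m,\epsilon)$.

(ii) Every deterministic rule, and every proper randomized rule, satisfies
\[
\sup\Pr\{\err>\epsilon\}\geq B_d(m+2d-1,\epsilon).
\]
For deterministic rules the supremum may be restricted to distributions with smooth
densities.

(iii) Every randomized rule satisfies, for $0<\gamma<1$,
\[
\sup\E\err\geq\frac{d}{m+2d}\qquad\text{and}\qquad
\sup\Pr\left\{\err>\frac{(1-\gamma)d}{m+2d}\right\}\geq1-\frac1{\gamma^2d}.
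\]
If $m<d$, then $\sup\E\err\geq1/2$.

(iv) The rule $f^\ast$, and the rule which returns the direction of the center of mass
of $C$, satisfy
\[
\sup\E\err\geq\frac{3d}{2(m+1)}-2d\,e^{-m/(2d)} .
\]
\end{theorem}

\begin{proof}
(i) Condition on $z_1$ and write $w=z_1+v$ with $v\in z_1^\perp\cong\R^d$. Fix
$\eta>0$. To a signed example $z=yx$ attach the constraint $\ip{z_1+v}{z}\geq\eta$ if
$\ip uz\geq\eta\ip u{z_1}$, and the trivial constraint $0\geq-1$ otherwise. All these
constraints hold at $v=u/\ip{u}{z_1}-z_1$. Let $V_\eta$ be the probability that a new
constraint is violated by the solution of least norm for $z_2,\dots,z_m$. By
Lemma~\ref{upper},
\[
\Pr\{V_\eta>\epsilon\}\leq B_d(m-1,\epsilon).
\]
Almost surely $\ip u{z_i}>0$ for all $i$, so for small $\eta$ this solution is
$w(\eta)-z_1$. If $f^\circ$ misclassifies an example with $\ip uz>0$, then for all small
$\eta$ the constraint of this example is nontrivial and $\ip{w(\eta)}z\leq0<\eta$. By
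Fatou's lemma $\err\leq\liminf_{\eta\to0}V_\eta$, and a second application gives the
first bound. The second bound follows by integration in $\epsilon$, because each nonzero
term of $B_d(m-1,\epsilon)$ has integral $1/m$. For the support vector machine apply
Lemma~\ref{upper} in $\R^n$ with $(a,b)=(z,1)$.

(ii) Put $\tau_t=1-2^{-t}$ for $t\geq0$, and let $x_{j,t}$ be the unit vector in the
direction of
\[
e_j+\tau_te_n+\zeta_{j,t},\qquad\text{where }\|\zeta_{j,t}\|\leq2^{-t-3}/\sqrt n .
\]
Given $k_1,\dots,k_d\geq0$, put $\vartheta_j=(\tau_{k_j}+\tau_{k_j+1})/2$ and
$u=e_n-\sum_j\vartheta_je_j$. Then $\|u\|\leq\sqrt n$ and
$|\tau_t-\vartheta_j|\geq2^{-t-2}$. So $\ip u{x_{j,t}}$ is positive for $t>k_j$ and
negative otherwise. Halfspaces therefore have $d$ independent thresholds, realized by
targets whose boundaries miss the chains. If all $\zeta_{j,t}=0$, then every halfspace
is monotone along each chain, and Lemma~\ref{lower}(ii) gives the first assertion.

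For the second assertion let $f$ be deterministic. Choose the $\zeta_{j,t}$
independently and uniformly from the permitted balls. Almost surely every tuple of
$m+1$ distinct points of the chains is a Lebesgue point of each of the $2^m$ functions
\[
(\mathbf x,x)\mapsto f(\mathbf x,\mathbf y)(x).
\]
Fix such chains and a task as in Lemma~\ref{lower}. Spread each atom over a cap of
radius $r$ around it, using a smooth probability density bounded by a constant times
$r^{-d}$. Couple the new examples with the atoms from which they come, and let $\err_r$
be the new error. For small $r$ no label changes. If the $m$ sample points and a test
point come from distinct atoms, then the prediction is unchanged with probability
tending to one as $r\to0$. Hence
\[
\limsup_{r\to0}\E|\err_r-\err|\leq(m+1)^2\lambda .
\]
For $\epsilon<\epsilon'<1$ the supremum over smooth densities is thus at least
\[
B_d(m+2d-1,\epsilon')-\frac{(m+1)^2\lambda}{\epsilon'-\epsilon}.
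\]
Let $\lambda\to0$ and then $\epsilon'\to\epsilon$.

(iii) The displayed bounds are Lemma~\ref{lower}(i). Now let $m<d$. Draw
$v\sim N(0,T^2I_d)$ and let $u$ be the direction of $(-v,1)$. Let $\mu$ be the law of the
direction of $(g,\ip gv+y)$, where $g\sim N(0,I_d)$ and $y$ is an independent fair sign.
The label of this point is $y$.

Index the test point by $0$. Reveal to the learner $g_0,\dots,g_m$, the labels
$y_1,\dots,y_m$ and the vector $(\ip{g_i}v+y_i)_{0\leq i\leq m}$. Since $m+1\leq d$, the
Gram matrix $\Gamma$ of the $g_i$ is almost surely invertible. Given the $g_i$ and all
labels, the revealed vector is Gaussian with covariance $T^2\Gamma$, and changing $y_0$
moves its mean by a vector of length $2$. The total variation distance between the two
laws tends to zero as $T\to\infty$. So the average error of every rule tends to $1/2$.

(iv) Let $u=e_n$ and $T>1$. Draw $j$ uniformly from $\{1,\dots,d\}$ and $s$ uniformly
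from $(-1,1)$, and let $x$ be the direction of
\[
e_j+\sign(s)\,T^{|s|-2}e_n .
\]
Its label is $\sign(s)$. Let $s_j^+$ and $s_j^-$ be the least values of $|s|$ among the
positive and the negative examples with index $j$, and let them be $1$ if there is no
such example. Put $t_j^\pm=T^{s_j^\pm-2}$. The event $A$ that all $2d$ kinds of example
occur has probability at least $1-2de^{-m/(2d)}$. On $A$ the set $C$ consists of the
directions of the vectors $(q,1)$ with
\[
q\in Q=\prod_j[-t_j^+,t_j^-]\subseteq[-1/T,1/T]^d .
\]

Let the output $w$ of $f^\ast$ be the direction of $(v,1)$, where $v\in Q$. We claim that
for large $T$ each $v_j$ lies in the middle half of its interval. The function
$\rho(\cdot,y)$ is Lipschitz and is smooth away from $\pm y$, so we may differentiate
$\int_C\rho(\cdot,y)\,d\sigma(y)$ under the integral. The derivative at $w$ in the tangent
direction $e_j-v_je_n$ vanishes, which means that
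\[
\int_C\frac{\ip{y}{e_j-v_je_n}}{\sin\rho(w,y)}\,d\sigma(y)=0 .
\]
In the coordinates $q$ this reads
\[
\int_Q\frac{q_j-v_j}{\|q-v\|}\,(1+o(1))\,dq=0,
\]
where $o(1)$ tends to zero uniformly as $T\to\infty$. With the other coordinates fixed,
the fraction is odd and nondecreasing in $q_j-v_j$. If $v_j$ were outside the middle half,
the integral of its absolute value over the longer side would be at least three times that
over the shorter side. For large $T$ this is impossible, and the claim follows. For the
center of mass the same argument applies without the denominators.

If $s_j^->s_j^+$, then for large $T$ we have $t_j^-\geq7t_j^+$ and hence
$v_j\geq t_j^-/7$. All negative points with index $j$ and $|s|<s_j^--\ln7/\ln T$ are then
misclassified. The case $s_j^+>s_j^-$ is symmetric. So almost surely
\[
\liminf_{T\to\infty}\err\geq\frac{1_A}{2d}\sum_j\max(s_j^+,s_j^-).
\]
Finally,
\begin{align*}
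\E\max(s_j^+,s_j^-)&=\int_0^1\left(2\Big(1-\frac r{2d}\Big)^m-\Big(1-\frac rd\Big)^m\right)dr\\
&\geq\frac{3d}{m+1}-2d\,e^{-m/(2d)} .
\end{align*}
The factor $1_A$ lowers this expectation by at most $2de^{-m/(2d)}$, and Fatou's lemma
completes the proof.
\end{proof}

\noindent\textbf{Remark.} Inequality (\ref{main}) and the bounds $d/(m+2d)$ and $d/m$ also
hold for signs of polynomials of degree at most $k\geq1$ on $\R^p$, under arbitrary
distributions, with $d=\binom{p+k}k-1$. In particular they hold for affine halfspaces in
$\R^d$.

For the upper bounds, apply $f^\circ$ to the normalized vector of monomials. If the target
polynomial vanishes on a set of positive measure, add a small positive constant for which
this is no longer so. As the constant tends to zero the labels change with probability
tending to zero, and the bounds pass to the limit.

For the lower bounds, restrict to the curve $(s,s^{k+1},\dots,s^{(k+1)^{p-1}})$, $s>0$, on
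which the $d+1$ monomials are distinct powers of $s$. Some nonzero combination of them
vanishes at any $d$ prescribed points. By Descartes' rule of signs these zeros are simple and
there are no other positive zeros. The parameters $s=j+\tau_t$ therefore give $d$ independent
thresholds, once labels and predictions are reversed on every second chain, and
Lemma~\ref{lower} applies.

\medskip

\noindent\textbf{Remark.} For proper randomized rules the shift $2d-1$ in (ii) cannot be
lowered in general. With $m=0$ and $\epsilon=1/2$ the bound equals $1/2$, and a uniformly
random halfspace attains it. Two questions remain open here. We have not determined the
additive term in (\ref{main}) for a given $\epsilon$. Nor do we know whether (ii) holds for
rules which are both randomized and improper, for which we have proved only (iii). Such a
rule can mix both labels within a gap, so that (\ref{constant}) may fail.

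\end{document}
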